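\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[margin=0.9in]{geometry}

\newcommand{\rset}{\mathbb R}
\newcommand{\hset}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\nae}{\mathrm{NAE}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rowspace}{Rowspace}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\begin{document}
\title{The Threshold at Which a Random Coloring Forces\\ a Hadamard Extension to Have Full Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coloring records which entries within each row of a matrix are equal. Some colorings force the Hadamard Extension to have full column rank, whatever the values of the entries. The NAE condition of Gordon and Schulman guarantees this, but requires $k-1$ rows for $k$ columns. We determine how many rows a typical coloring requires. If the entries are colored at random with $q$ colors, $\log k\ll q\ll k^2$, there is a sharp threshold at $\sqrt{q\ln(k^2/q)}$ rows. At $\sqrt2$ times as many rows, every mixture of product distributions with that coloring becomes identifiable.
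\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\mm$ be a real $n\times k$ matrix with entries $\mm_i^j$. Its \emph{Hadamard Extension} $\hset(\mm)$ has a row for each $S\subseteq[n]$, with entry $\prod_{i\in S}\mm_i^j$ in column $j$. We use the notation of~\cite{GS}: $\odot$ is the entrywise product, $Q|_R^C$ is the submatrix of $Q$ on rows $R$ and columns $C$, and $\nae(Q)$ is the set of nonconstant rows of $Q$. We write $\lg$ for $\log_2$.

\begin{defn}
A \emph{coloring} is a matrix $\chi\in[q]^{n\times k}$. A real matrix $\mm$ \emph{realizes} $\chi$ if, for all $i,j,j'$,
\[ \mm_i^j=\mm_i^{j'}\iff\chi_i^j=\chi_i^{j'}. \]
The coloring \emph{forces full rank} if $\rank\hset(\mm)=k$ for every realization $\mm$.
\end{defn}

Gordon and Schulman asked for a condition under which a coloring forces full rank, and supplied one.

\begin{theorem}[\cite{GS}]\label{thm:nae}
If $|\nae(\mm|^C)|\geq|C|-1$ for every nonempty set of columns $C$ (the \emph{NAE condition}), then $\hset(\mm)$ has full column rank.
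\end{theorem}

The basic obstruction is a Vandermonde matrix. Call a set of columns $C$ \emph{rainbow} if no row repeats a color within $C$. There is then a realization in which all rows agree on $C$, so that $\rank\hset(\mm|^C)\leq n+1$. Hence a coloring that forces full rank has no rainbow set of size $n+2$.

The NAE condition uses only the inequalities in a coloring, and it is the best condition that does so. Indeed, if it fails on $C$, then splitting color classes in the rows $\nae(\mm|^C)$ produces the Vandermonde obstruction. So a coloring with fewer than $k-1$ rows can force full rank only by virtue of its equalities. This happens for the highly structured, two-colored Hamming matrix of~\cite{GS}, which has $\lg k$ rows. We ask whether unstructured equalities help as well:

(1) How many rows does a random coloring need in order to force full rank?

(2) How many does it need in order that every mixture model with that coloring be identifiable?

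In both questions the colors are drawn first, and the values are then chosen adversarially.

A \emph{random coloring} has independent entries, uniform in $[q]$. Asymptotics are for $k\to\infty$, with $q$ and $n$ functions of $k$, and ``w.h.p.''\ means with probability tending to $1$. Let $\rho_t=\prod_{a=0}^{t-1}(1-a/q)$ be the probability that $t$ random colors are distinct, and put
\[ n^*=\min\{t:\ 2^t\geq k\ \text{ and }\ \rho_t\leq\sqrt q/k\}. \]
The first requirement gives $\hset(\mm)$ at least $k$ rows. The second marks, asymptotically, the disappearance of rainbow sets of size $n+2$. Our answer to the first question is that these two obstructions determine the threshold.

\begin{theorem}\label{thm:rank}
Let $q\to\infty$ and $q=o(k^2)$, and fix $0<\ep<1$. For a random coloring $\chi$:
\begin{enumerate}[label=(\alph*)]
\item If $n\leq(1-\ep)n^*$ then w.h.p.\ $\chi$ does not force full rank.
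\item If $n\geq(1+\ep)n^*$ then w.h.p.\ $\chi$ forces full rank.
\end{enumerate}
Here $n^*=\lceil\lg k\rceil$ if $q<\lg k$, and $n^*\sim\sqrt{q\ln(k^2/q)}$ if $q/\log k\to\infty$.
\end{theorem}

For the second question we need a definition, whose statistical meaning is reviewed in Section~\ref{sec:motivation}.

\begin{defn}
A \emph{model} is a pair $(\mm,\pi)$ with $\mm\in[0,1]^{n\times k}$ and $\pi$ a strictly positive probability vector on $[k]$. It is \emph{identifiable} if every model $(\mm',\pi')$ with at most $k$ columns and $\hset(\mm')\pi'^\top=\hset(\mm)\pi^\top$ is obtained from it by permuting columns. (No coloring is imposed on $\mm'$.) A coloring $\chi$ \emph{forces identifiability} if every model $(\mm,\pi)$ in which $\mm$ realizes $\chi$ is identifiable.
\end{defn}

\begin{theorem}\label{thm:ident}
Let $q/\log k\to\infty$ and $q=o(k^2)$, and fix $0<\ep<1$. For a random coloring $\chi$:
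\begin{enumerate}[label=(\alph*)]
\item If $n\leq(1-\ep)\sqrt2\,n^*$ then w.h.p.\ $\chi$ does not force identifiability.
\item If $n\geq(1+\ep)\sqrt2\,n^*$ then w.h.p.\ $\chi$ forces identifiability.
\end{enumerate}
\end{theorem}

For example, when no color recurs in any row, forcing full rank takes $k-1$ rows, and forcing identifiability takes $2k-1$~\cite{TMM}. Now take $q=k$, so that an entry shares its color with about one other entry of its row. The two numbers fall to $\sqrt{k\ln k}$ and $\sqrt{2k\ln k}$. Even for $q=k^{1.9}$, when almost every entry is alone in its color class, the saving is a power of $k$.

No arrangement of equally rare coincidences does much better than the random one. Suppose at most a fraction $1/q\geq 1/k^2$ of the pairs in each row are monochromatic. Tur\'an's theorem gives a rainbow set of size at least $k/(1+nk/q)$, so forcing full rank requires $n=\Omega(\sqrt q)$.

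Some restriction on $q$ is needed in Theorem~\ref{thm:rank}. For $q=2$, full rank is equivalent to distinctness of the columns, which takes about $2\lg k$ rows. For $q/k^2\to\infty$ and $n\leq k$, w.h.p.\ there is a rainbow set containing all but $o(k)$ columns, so the equalities save essentially nothing. We do not determine the threshold for bounded $q\geq3$ or for $q=\Theta(k^2)$, nor the threshold for identifiability when $q=O(\log k)$.

\section{Some Theory for the Growth of Rank}\label{sec:theory}

We first show that a failure of full rank, or of identifiability, is witnessed by a set of columns on which rank grows slowly.

\begin{defn}
The \emph{width} $w(Q)$ of a real matrix $Q$ is the maximum of $\sum_a(\rank\hset(Q|_{S_a})-1)$ over all families of disjoint sets of rows $S_1,S_2,\ldots$. A matrix with $s$ columns is \emph{narrow} if its width is at most $2s$.
\end{defn}

Taking the $S_a$ to be single rows gives
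\begin{equation}\label{eq:wnae} w(Q)\geq|\nae(Q)|. \end{equation}

A finite family of nonzero vectors is \emph{connected} if it cannot be divided into two nonempty parts whose spans meet only in $0$. Every such family, connected or not, is partitioned into connected components whose spans form a direct sum. We use the splitting theorem of Lovitz and Petrov.

\begin{theorem}[{\cite[Theorem 4]{LP}}]\label{thm:split}
If the nonzero tensors $y_l=y_{l,1}\otimes\cdots\otimes y_{l,h}$ form a connected family, then
\[ \sum_{a=1}^h\big(\dim\Span\{y_{l,a}\}_l-1\big)\leq\dim\Span\{y_l\}_l-1. \]
\end{theorem}

Part (b) of the next lemma is their reshaped uniqueness criterion~\cite[Theorem 11]{LP} in our terms. We include the short derivation.

\begin{lemma}\label{lem:witness}
\begin{enumerate}[label=(\alph*)]
\item If $\rank\hset(\mm)<k$, there is a set $C$ of at least two columns with $w(\mm|^C)\leq|C|-2$.
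\item If $(\mm,\pi)$ is not identifiable, there is a set $C$ of at least two columns with $w(\mm|^C)\leq2|C|-2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The maximum defining width is attained by a partition $S_1,\ldots,S_h$ of the rows. For any partition, a column of $\hset(\mm)$ is the tensor product of the corresponding columns of the $\hset(\mm|_{S_a})$. It is nonzero because its entry at $\emptyset$ is $1$.

(a) A minimal dependent set $C$ of columns of $\hset(\mm)$ is connected and spans dimension $|C|-1$. Apply Theorem~\ref{thm:split}.

(b) Let $(\mm',\pi')$ violate identifiability. The vectors $\pi_j\hset(\mm)^j$ and $-\pi'_l\hset(\mm')^l$ sum to zero, so each of their connected components sums to zero. A component with one vector of each kind matches a column of $\mm$ to an equal column of $\mm'$ of equal weight. Not all components are of this form. Since $\mm'$ has at most $k$ columns, one of the others involves sets of columns $C$ of $\mm$ and $C'$ of $\mm'$ with $|C'|\leq|C|$. It has at least two members, so $|C|\geq2$, and it spans dimension at most $2|C|-1$. Apply Theorem~\ref{thm:split} to it, noting that its $a$'th factors span dimension at least $\rank\hset(\mm|_{S_a}^C)$.
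\end{proof}

We will count the colorings of narrow matrices using a bound of R\'onyai, Babai and Ganapathy. The \emph{zero-pattern} of a list of polynomials at a point records which of them vanish there.

\begin{theorem}[\cite{RBG}]\label{thm:zero}
A list of $M$ polynomials of degree at most $d$ in $N$ variables has at most $\binom{Md+N}{N}\leq(e(Md/N+1))^N$ zero-patterns.
\end{theorem}

From now on $q\to\infty$ and $q=o(k^2)$. Put
\[ L=\ln(k/\sqrt q),\qquad\psi(t)=-\ln\rho_t\in[0,\infty], \]
so that $L\to\infty$ and $\psi(n^*)\geq L$. For $t\leq q$ we have $\psi(t)=\sum_{a<t}-\ln(1-a/q)$, and $\psi(t)=\infty$ for $t>q$. It follows that $\psi(t)/t$ is nondecreasing and that
\begin{equation}\label{eq:psi}
\psi(t)\geq\frac{t(t-1)}{2q};\qquad\psi(t)\leq\frac{t^2}q\ \text{ if }t\leq\frac q2;\qquad\psi(t)\sim\frac{t^2}{2q}\ \text{ if }t\to\infty,\ t=o(q).
\end{equation}
If $q/\log k\to\infty$ then $\log k\ll\sqrt{qL}\ll q$, and so $n^*\sim\sqrt{2qL}$. If $q<\lg k$ then $\rho_{\lceil\lg k\rceil}=0$. This gives the last sentence of Theorem~\ref{thm:rank}. In all cases,
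\begin{equation}\label{eq:nstar} n^*\geq\lg k\qquad\text{and}\qquad(n^*)^2\geq qL/2. \end{equation}
For the second inequality use~\eqref{eq:psi} if $n^*\leq q/2$, and $n^*\geq\lg k\geq L$ otherwise.

\section{Rainbow Sets: Proof of Theorems~\ref{thm:rank} (a) and~\ref{thm:ident} (a)}\label{sec:rainbow}

We may assume $n\geq1$.

\begin{lemma}\label{lem:vdm}
Let $\chi$ have a rainbow set $C$ of size $s$. If $s\geq n+2$ then $\chi$ does not force full rank. If $2s\geq n+2$ then $\chi$ does not force identifiability.
\end{lemma}
\begin{proof}
Choose distinct $x_j\in(0,1)$ for $j\in C$. In each row $i$ give the color $\chi_i^j$ the value $x_j$, and give the other colors new, distinct values in $(0,1)$. Every row of $\hset(\mm|^C)$ is then one of the $n+1$ vectors $(x_j^a)_{j\in C}$, $0\leq a\leq n$. This proves the first claim.

For the second, take any positive $\pi$. The map
\[ (\pi_j,x_j)_{j\in C}\mapsto\Big(\sum\nolimits_{j\in C}\pi_jx_j^a\Big)_{a=0}^{2s-1} \]
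has an invertible Jacobian, because a nonzero polynomial of degree less than $2s$ cannot have $s$ double roots. So a small perturbation of these parameters changes the last moment and preserves the others. Since $n\leq2s-2$, it preserves $\hset(\mm)\pi^\top$. Since it changes $\sum_j\pi_j(\mm_1^j)^{2s-1}$, it is not a permutation of the columns.
\end{proof}

To find rainbow sets we combine the second moment method with concentration, as Frieze~\cite{Frieze} did for independent sets in random graphs.

\begin{lemma}\label{lem:rainbow}
Fix $0<\delta<1$. Suppose $s\to\infty$, $s=O(\sqrt{qL})$, and $n\psi(s)\leq(1-\delta)sL$. Then w.h.p.\ a random coloring has a rainbow set of size greater than $(1-\delta)s$.
\end{lemma}
\begin{proof}
Note that $s/k=O(\sqrt Le^{-L})=o(1)$. Let $X$ count the rainbow sets of size $s$. Two $s$-sets with $t$ common columns are both rainbow with probability $(\rho_s^2/\rho_t)^n$. Two random $s$-sets have $t$ common columns with probability at most $\binom st(s/k)^t$. Also $n\psi(t)\leq nt\psi(s)/s\leq(1-\delta)tL$ for $t\leq s$. Therefore
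\[ \frac{\E X^2}{(\E X)^2}\leq\sum_{t=0}^s\binom st\Big(\frac sk\Big)^te^{(1-\delta)tL}=\Big(1+\frac s{\sqrt q}\,e^{-\delta L}\Big)^s=e^{o(s)}. \]
So the size $Y$ of a largest rainbow set satisfies $\Pr(Y\geq s)\geq e^{-o(s)}$.

Now $Y$ is a function of $k$ independent columns, changing one column changes it by at most $1$, and the event $Y\geq s$ is certified by $s$ columns. For such a function, Talagrand's inequality~\cite[Theorem 7.7.1]{AS} gives $\Pr(Y\leq s-\lambda\sqrt s)\Pr(Y\geq s)\leq e^{-\lambda^2/4}$ for all $\lambda\geq0$. With $\lambda=\delta\sqrt s$ we get $\Pr(Y\leq(1-\delta)s)\leq e^{-\delta^2s/4+o(s)}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank} (a)]
If $2^n<k$, no realization has full rank. Otherwise $s=n^*-1\geq n$ satisfies $2^s\geq k$, so $\psi(s)<L$ by the minimality of $n^*$. By~\eqref{eq:psi}, $s=O(\sqrt{qL})$. For large $k$ we have $n+2\leq(1-\ep/2)s$. Apply Lemma~\ref{lem:rainbow} with $\delta=\ep/2$, and then Lemma~\ref{lem:vdm}.
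\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident} (a)]
Let $s=\lceil\sqrt{qL}\,\rceil$. Then $\psi(s)\sim L/2$ and $n\leq(2+o(1))(1-\ep)s$. For large $k$ this gives $n\psi(s)\leq(1-\ep/2)sL$ and $n+2\leq2(1-\ep/2)s$. Apply the same two lemmas.
\end{proof}

\section{Combinatorics of Slowly Growing Rank}\label{sec:count}

This section contains two counting lemmas. The first will handle sets of $O(q)$ columns, and the second will handle larger sets.

The \emph{pattern} of a matrix is the list, row by row, of the partitions of its columns into classes of equal entries. A matrix with $n$ rows is \emph{$\theta$-spread} if every two of its columns agree in at most $\theta n$ rows.

The idea of the first lemma is that a narrow, spread matrix resembles the Vandermonde example. Apart from a few entries, most of its rows are rational functions, with few coefficients, of one small set of rows.

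\begin{lemma}\label{lem:patterns}
There is an absolute constant $c$ with the following property. Let $g,n,s$ be positive integers with $2g\leq n\leq3s$ and $s\geq2$, and let $s^2(4\theta)^{g/2}\leq1/2$. Then there are families $\mathcal P_G$ ($G\subseteq[n]$) of at most $s^{cgs}$ patterns each, such that every narrow, $\theta$-spread $n\times s$ matrix $Q$ has a set $G$ of at least $n-2g-64s/g$ rows for which the pattern of $Q|_G$ lies in $\mathcal P_G$.
\end{lemma}
\begin{proof}
Write $r(F)=\rank\hset(Q|_F)$.

\emph{Choosing the small set of rows.} Let $\phi(t)$ be the mean of $r(F)$ over sets $F$ of $t$ rows. It is nondecreasing and at least $1$. Averaging the width bound over random families of $\lfloor n/2g\rfloor\geq n/4g$ disjoint sets of size $2g$ gives $\phi(2g)\leq1+8gs/n$. So for some $t$ with $g\leq t<2g$,
\[ \phi(t+1)-\phi(t)\leq8s/n,\qquad\phi(t)\leq11gs/n. \]
Let $F$ be a random set of $t$ rows, and for $i\notin F$ let $\Delta_i=r(F\cup\{i\})-r(F)$. Then $\E\sum_{i\notin F}\Delta_i=(n-t)(\phi(t+1)-\phi(t))\leq8s$. Two given columns agree in at least half the rows of $F$ with probability at most $2^t\theta^{t/2}\leq(4\theta)^{g/2}$, so some two columns do so with probability at most $1/4$. By Markov's inequality we can fix $F$ such that
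\begin{enumerate}[label=(\roman*)]
\item $r(F)\leq44gs/n$;
\item $\sum_{i\notin F}\Delta_i\leq32s$;
\item every two columns differ in more than $g/2$ rows of $F$.
\end{enumerate}
Let $G=\{i\notin F:\Delta_i\leq g/2\}$. By (ii), $G$ has the required size.

\emph{Expressing the rows in $G$.} Let $U=\rowspace\hset(Q|_F)\subseteq\rset^s$. If $Z$ is a set of at most $g/2+1$ columns, then $Q|_F^Z$ satisfies the NAE condition by (iii). By Theorem~\ref{thm:nae}, the restriction map $U\to\rset^Z$ is onto.

For $i\in G$ let $K_i=\{u\in U:u\odot Q_i\in U\}$. Since $\rowspace\hset(Q|_{F\cup\{i\}})=U+Q_i\odot U$, the subspace $K_i$ has codimension $\Delta_i$ in $U$. Let $Z_i$ be the set of columns on which all of $K_i$ vanishes. We claim $|Z_i|\leq\Delta_i$. Otherwise take $Z\subseteq Z_i$ of size $\Delta_i+1\leq g/2+1$. The surjection $U\to\rset^Z$ would factor through $U/K_i$, whose dimension is only $\Delta_i$.

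A real vector space is not a finite union of proper subspaces, so some $u_i\in K_i$ vanishes only on $Z_i$. Put $u_i'=u_i\odot Q_i\in U$. Let $\mathcal A$ be a family of $r(F)$ subsets of $F$ whose rows in $\hset(Q|_F)$ are a basis of $U$. Expanding $u_i$ and $u'_i$ in this basis gives
\begin{equation}\label{eq:ratio}
Q_i^j=\frac{\sum_{A\in\mathcal A}\beta_{i,A}\prod_{a\in A}Q_a^j}{\sum_{A\in\mathcal A}\gamma_{i,A}\prod_{a\in A}Q_a^j}\qquad(i\in G,\ j\notin Z_i),
\end{equation}
with nonzero denominators. By (ii), the set of exceptional positions $\mathcal Z=\{(i,j):i\in G,\ j\in Z_i\}$ has size at most $32s$.

\emph{Counting.} Fix $G$. The number of possibilities for $(F,\mathcal A,\mathcal Z)$ is at most
\[ 2^n\cdot(2^{2g})^{44gs/n}\cdot(ns+1)^{32s}=s^{O(gs)}. \]
Fix these too. Regard as variables the entries of $Q|_F$, the coefficients $\beta,\gamma$, and the entries at $\mathcal Z$. There are at most $2gs+88gs+32s\leq122gs$ of them. Each entry of $Q|_G$ is a fixed quotient of polynomials of degree at most $2g$ in these variables: either~\eqref{eq:ratio}, or a variable divided by $1$. Two entries are equal exactly when their cross-multiplied difference vanishes. So the pattern of $Q|_G$ is determined by the zero-pattern of at most $ns^2$ fixed polynomials of degree at most $4g$. By Theorem~\ref{thm:zero} there are $s^{O(gs)}$ zero-patterns. Let $\mathcal P_G$ consist of all the patterns that arise in this way.
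\end{proof}

When there are many more columns than colors, we can afford a variable for the value of every color in every row. The second lemma shows that, given those values, a column lying in a space of dimension at most $s$ is specified by at most $\lg s$ of its colors. The argument adapts Littlestone's halving strategy~\cite{Littlestone}, used as a compression scheme in the manner of~\cite{FW}.

\begin{lemma}\label{lem:halving}
Let $1\leq D\leq s$. The probability that a random coloring in $[q]^{g\times s}$ has a realization $Q$ with $\rank\hset(Q)\leq s-D$ is at most
\[ \big(s\,2^g\,q^{\lg s-g}\big)^D\,(20gs^3)^{gq}. \]
\end{lemma}
\begin{proof}
We encode each coloring $\chi$ that has such a realization. Write $Q_i^j=y_{i,\chi_i^j}$, where for each $i$ the numbers $y_{i,1},\ldots,y_{i,q}$ are distinct. Column $j$ of $\hset(Q)$ is the tensor $\bigotimes_i(1,Q_i^j)\in(\rset^2)^{\otimes g}$. Choose a set $J$ of $D$ columns of $\hset(Q)$ that lie in the span $W$ of the columns outside $J$.

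For a partial assignment of colors $\alpha:M\to[q]$, $M\subseteq[g]$, let $W_\alpha$ consist of the tensors in $W$ that, for each $i\in M$, are annihilated by contracting the $i$'th factor with $(-y_{i,\alpha(i)},1)$. Let $\nu(\alpha)=\dim W_\alpha$. For $i\notin M$, write $\alpha_{i,a}$ for $\alpha$ extended by $i\mapsto a$. If $a\neq a'$ then $(-y_{i,a},1)$ and $(-y_{i,a'},1)$ span $\rset^2$, so the subspaces $W_{\alpha_{i,a}}$ and $W_{\alpha_{i,a'}}$ of $W_\alpha$ meet only in $0$. Hence
\begin{equation}\label{eq:half}
\text{for each $i\notin M$, at most one color $a$ has }\nu(\alpha_{i,a})>\nu(\alpha)/2.
\end{equation}

Fix $j\in J$ and start from the empty assignment. As long as there is an unassigned row $i$ such that extending by $i\mapsto\chi_i^j$ at least halves $\nu$, make that extension. Initially $\nu\leq s$. Throughout, $\nu\geq1$, because column $j$ itself remains in the subspace. So we stop at an assignment $\alpha^j$ on at most $\lg s$ rows. By~\eqref{eq:half}, in every other row $i$ the color $\chi_i^j$ is the unique $a$ with $\nu(\alpha^j_{i,a})>\nu(\alpha^j)/2$.

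Thus $\chi$ is determined by the following data:
\begin{enumerate}[label=(\roman*)]
\item the set $J$ and the colors of the columns outside it (at most $s^Dq^{g(s-D)}$ possibilities);
\item the assignments $\alpha^j$, $j\in J$ (at most $(2^gq^{\lg s})^D$ possibilities);
\item all the numbers $\nu(\alpha^j)$ and $\nu(\alpha^j_{i,a})$.
\end{enumerate}
Fix (i) and (ii). We have $\nu(\alpha)=\rank B-\rank B_\alpha$, where $B$ consists of the columns of $\hset(Q)$ outside $J$, and $B_\alpha$ is obtained by applying each of the contractions to $B$ and stacking the results. So (iii) is determined by the ranks of at most $3sgq$ matrices. Each has at most $s$ columns, and its entries are fixed polynomials of degree at most $g$ in the $gq$ variables $y_{i,a}$.

The rank of a real matrix $A$ is determined by which coefficients of the characteristic polynomial of $A^\top A$ vanish. So (iii) is determined by the zero-pattern of at most $3s^2gq$ polynomials of degree at most $2gs$. Theorem~\ref{thm:zero} leaves at most $(e(6gs^3+1))^{gq}\leq(20gs^3)^{gq}$ possibilities. Multiply the three counts and divide by $q^{gs}$.
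\end{proof}

\section{From Counting to Rank: Proof of Theorems~\ref{thm:rank} (b) and~\ref{thm:ident} (b)}\label{sec:upper}

In this section $n\geq n^*$, $k$ is large, and $\chi$ is a random coloring. By~\eqref{eq:nstar},
\begin{equation}\label{eq:n} k\leq2^n\qquad\text{and}\qquad n^2\geq qL/2\geq q. \end{equation}
All estimates are uniform in $n$ and in the size $s$ of the set of columns considered.

\begin{lemma}\label{lem:spread}
There is a $\theta=o(1)$ with $(4\theta)^{\sqrt L/6}\leq q^{-3}$ such that w.h.p.\ $\chi$ is $\theta$-spread.
\end{lemma}
\begin{proof}
Two given columns agree in at least $t=\lceil\theta n\rceil$ rows with probability at most $p=\binom ntq^{-t}$. It suffices to have $p=o(k^{-2})$.

If $q\geq(\ln k)^8$, take $\theta=q^{-1/4}$. Then $t\geq q^{1/4}\geq\ln^2k$, and $p\leq(e/\theta q)^t\leq e^{-\ln^2k}$. The inequality for $\theta$ holds because $L\to\infty$.

Otherwise take $\theta=4/\lg q$. Then $p\leq2^nq^{-\theta n}=8^{-n}\leq k^{-3}$. The inequality for $\theta$ holds because $4\theta\leq1/2$, $L\sim\ln k$ and $\lg q=O(\log\log k)$.
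\end{proof}

Fix this $\theta$. A set of $s$ columns is rainbow with probability $e^{-n\psi(s)}$. The next lemma bounds the probability of a narrow realization by a quantity of nearly the same form, and is the source of the sharp constants.

\begin{lemma}\label{lem:small}
Fix $0<\eta<1/2$. Let $C$ be a set of $s$ columns, $n/3\leq s\leq100q$, and let $b=\lceil(1-\eta)s\rceil$. The probability that $\chi|^C$ is $\theta$-spread and has a narrow realization is at most
\[ e^{-(1-\eta)n\psi(b)}+e^{-2sL}. \]
\end{lemma}
\begin{proof}
Let $g=\lceil s\sqrt L/n\rceil$. By~\eqref{eq:n},
\[ \sqrt L/3\leq g\leq2s\sqrt L/n\leq400n/\sqrt L. \]
Also $s^2(4\theta)^{g/2}\leq10^4/q\leq1/2$. So Lemma~\ref{lem:patterns} applies. Since $s/g\leq n/\sqrt L$, the event in question implies that the pattern of $\chi|_G^C$ lies in $\mathcal P_G$ for some set $G$ of $(1-o(1))n$ rows. Since $s\leq q^2$, we have $|\mathcal P_G|\leq q^{2cgs}$.

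Set
\[ \Lambda=ns^2/q,\qquad\tau=2cgs+3sL/\ln q. \]
By~\eqref{eq:n}, $gs\leq4\Lambda/\sqrt L$ and $sL\leq6\Lambda$. Therefore $\tau=o(\Lambda)$ and $n=o(\Lambda)$. As $\Lambda\leq100ns$, also $\tau=o(ns)$.

Consider a pattern on $G\times C$ with $b_i$ classes in row $i$, and call $T=\sum_{i\in G}(s-b_i)$ its \emph{defect}. It occurs with probability exactly
\[ q^{-T}\prod_{i\in G}\rho_{b_i}. \]

\emph{Defect greater than $\tau$.} Summed over all $G$, the members of $\mathcal P_G$ of this kind have probability at most $2^nq^{2cgs-\tau}=2^ne^{-3sL}\leq e^{-2sL}$.

\emph{Defect at most $\tau$.} At most $\tau/(\eta s)=o(n)$ rows have $b_i<b$, so $\prod\rho_{b_i}\leq e^{-(1-o(1))n\psi(b)}$. A pattern of defect $T$ is generated by a set of $T$ equalities between entries in a common row, so there are at most $(ns^2)^T/T!$ such patterns. Moreover
\[ \sum_{T\leq\tau}\frac{(ns^2)^T}{T!}\,q^{-T}=\sum_{T\leq\tau}\frac{\Lambda^T}{T!}\leq\Big(\frac{e\Lambda}\tau\Big)^\tau=e^{o(\Lambda)}. \]
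Summed over all $G$, these patterns therefore have probability at most $2^ne^{o(\Lambda)}e^{-(1-o(1))n\psi(b)}$. By~\eqref{eq:psi}, $n\psi(b)\geq\Lambda/16$, so this is at most $e^{-(1-\eta)n\psi(b)}$. (If $b>q$, both quantities are $0$.)
\end{proof}

\begin{lemma}\label{lem:large}
Fix $0<\delta<1/6$ and let $s_0=\lfloor2^{\delta n/2}\rfloor$. W.h.p.\ the following holds for every realization $\mm$ of $\chi$ and every set of columns $C$ with $\max(100q,n/3)\leq|C|\leq s_0$:
\[ \rank\hset(\mm|_S^C)>|C|/2\qquad\text{whenever }|S|\geq\delta n. \]
In particular $\mm|^C$ is not narrow.
\end{lemma}
\begin{proof}
Fix $S$ and $C$, and apply Lemma~\ref{lem:halving} with $g=|S|$, $s=|C|$ and $D=\lceil s/2\rceil$. Since $\lg s\leq g/2$ and $q\to\infty$, the first factor of the bound is at most $(4^gq^{-g/2})^D\leq q^{-gs/5}$. Since $g\leq3s$, the second factor is at most $s^{5gq}$. This in turn is at most $q^{gs/10}$, because
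\[ \frac s{\lg s}\geq\frac{100q}{\lg(100q)}\geq\frac{50q}{\lg q}. \]
So the pair $(S,C)$ fails with probability at most $q^{-\delta ns/10}$. For each $s$ there are at most $2^nk^s\leq4^{ns}$ pairs, and $\sum_{s\geq1}(4q^{-\delta/10})^{ns}=o(1)$.

For the last claim, five disjoint sets of $\lfloor n/5\rfloor$ rows give $w(\mm|^C)>5(s/2-1)\geq2s$.
\end{proof}

In applying Lemma~\ref{lem:small} we will take a union bound over $C$. For $s\geq n/3$, \eqref{eq:n} gives $s\geq e\sqrt q$, and hence
\begin{equation}\label{eq:union} \binom ks\leq(ek/s)^s\leq e^{sL}. \end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rank} (b)]
Let $\delta=\ep/8$. We may assume that the conclusions of Lemmas~\ref{lem:spread} and~\ref{lem:large} hold. Suppose some realization $\mm$ has $\rank\hset(\mm)<k$. Take $C$ from Lemma~\ref{lem:witness} (a) and let $s=|C|$. By~\eqref{eq:wnae},
\[ (1-\theta)n\leq w(\mm|^C)\leq s-2. \]
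So $\mm|^C$ is narrow and $s\geq(1-\theta)n$. Lemma~\ref{lem:large} excludes $100q\leq s\leq s_0$. We show that each of the other two cases has probability $o(1)$.

\emph{The case $s\leq100q$.} Fix $0<\eta<1/2$ with $(1-\eta)^2(1+\ep)\geq1+\ep/2$. For large $k$ we have $\theta\leq\eta$, so $b=\lceil(1-\eta)s\rceil\geq n^*$. As $\psi(t)/t$ is nondecreasing, $\psi(b)\geq bL/n^*$, and
\[ (1-\eta)n\psi(b)\geq(1-\eta)^2(1+\ep)sL\geq(1+\ep/2)sL. \]
By Lemma~\ref{lem:small} and~\eqref{eq:union}, such a $C$ exists with probability at most $\sum_{s\geq1}2e^{-\ep sL/2}=o(1)$.

\emph{The case $s>s_0$.} Let $S'$ be the first $\lceil\delta n\rceil$ rows and $S$ the rest, and let $D=\lceil s_0/2\rceil$. Since $q\leq n^2$, we have $s_0\geq\max(100q,n/3)$. Applying Lemma~\ref{lem:large} to $s_0$ of the columns in $C$ gives $\rank\hset(\mm|_{S'}^C)\geq D$. The bound $w(\mm|^C)\leq s-2$ then gives $\rank\hset(\mm|_S^C)\leq s-D$. Restoring the other $k-s$ columns,
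\[ \rank\hset(\mm|_S)\leq k-D. \]
This event no longer refers to $C$. We have $\lg k\leq n/(1+\ep)\leq(1-4\delta)n$, so $|S|-\lg k\geq\delta n$. By Lemma~\ref{lem:halving} applied to $\chi|_S$, and by~\eqref{eq:n}, the event has probability at most
\[ (4q^{-\delta})^{nD}(20nk^3)^{nq}\leq2^{-nD+O(n^4)}. \]
This is $o(1)$ because $D$ is exponential in $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident} (b)]
Now $n^2\geq(4-o(1))(1+\ep)^2qL$ and $n/\lg k\to\infty$. Assume the conclusions of Lemmas~\ref{lem:spread} and~\ref{lem:large}, with $\delta=1/8$, and note that $s_0\geq k$. Suppose some model realizing $\chi$ is not identifiable. Take $C$ from Lemma~\ref{lem:witness} (b) and let $s=|C|$. Then $\mm|^C$ is narrow, and~\eqref{eq:wnae} gives $s\geq(1-\theta)n/2\geq n/3$. By Lemma~\ref{lem:large}, $s\leq100q$.

For a sufficiently small fixed $\eta$ and $b=\lceil(1-\eta)s\rceil$, \eqref{eq:psi} gives
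\[ (1-\eta)n\psi(b)\geq(1-o(1))(1-\eta)^3\,\frac{ns^2}{2q}\geq(1-o(1))(1-\eta)^3\,\frac{n^2s}{4q}\geq(1+\ep)sL. \]
By Lemma~\ref{lem:small} and~\eqref{eq:union}, such a $C$ exists with probability at most $\sum_{s\geq1}2e^{-\ep sL}=o(1)$.
\end{proof}

\section{Motivation}\label{sec:motivation}

A model $(\mm,\pi)$ describes binary observables $X_1,\ldots,X_n$ that are independent given a hidden class $H\in[k]$, with $\Pr(H=j)=\pi_j$ and $\Pr(X_i=1\mid H=j)=\mm_i^j$. The vector $\hset(\mm)\pi^\top$ lists the moments $\E\prod_{i\in S}X_i$, and so carries the same information as the joint distribution of the observables. Full column rank says that $\pi$ can be recovered when $\mm$ is known. Identifiability says that both can be recovered. Algorithms that rest on Hadamard Extensions appear in~\cite{CM,GMRS,GJMRS}.

A coloring specifies which classes respond alike to each observable. Structure of this kind is often prescribed before any probabilities are known, as in restricted latent class models~\cite{Xu,GX}. There one seeks guarantees that depend only on the prescribed structure. Theorem~\ref{thm:ident} locates the point at which a random structure provides such a guarantee.

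\paragraph{Connection to earlier criteria.}
Almost every model with $2\lceil\lg k\rceil+1$ observables is identifiable~\cite{AMR}. That statement leaves open what happens for a coloring with a repeated color, whose realizations form a set of measure zero. Results on the linear independence of random product tensors, such as~\cite{Vershynin,Luh}, draw the numerical entries from a distribution fixed in advance. They do not encounter the Vandermonde obstruction, which requires choosing the values after the colors.

Among guarantees for every realization, Theorem~\ref{thm:nae} requires $k-1$ rows. The separation condition of~\cite{TMM} requires $2k-1$. So does the criterion of~\cite[Theorem 2]{LP}, which for binary observables reads $|\nae(\mm|^C)|\geq2|C|-1$ for all $|C|\geq2$. The conditions of~\cite{Xu,GX} can hold with far fewer rows, but they use special structure in the design, together with order constraints on the values. The reshaped criterion of~\cite{LP} can also hold with few rows, but it is a condition on ranks, which depend on the values. The work of Sections~\ref{sec:count} and~\ref{sec:upper} is to control those ranks for all realizations at once.

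\paragraph{Connection to minrank.}
The closest precedent in method is the lower bound on the minrank of a random graph~\cite{GRW,ABGMM}. There too a random pattern is filled in adversarially, and~\cite{ABGMM} applies Theorem~\ref{thm:zero} to a short algebraic description of a witness. Their description comes from sparse row and column bases of a low-rank matrix. In our problem $\mm$ itself need not have low rank. The description comes instead from writing a row as a quotient $u'/u$ of two vectors in a small space, a device familiar from Welch--Berlekamp decoding~\cite{WB}. The NAE condition, applied to small sets of columns, is what shows that the denominator has few zeros.

\end{document}
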